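\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\def\C{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\G{\mathcal{G}}
\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\Oh{\mathcal{O}}
\def\e{\epsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Quantized Jordan blocks of banded block-Toeplitz matrices\\ with symmetrical corner modifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by exceptional points whose order grows with the length of a non-Hermitian chain, we ask which sizes the Jordan blocks of a corner-modified banded block-Toeplitz matrix can have. We consider complex matrices with $N$ sites, $d\times d$ blocks and $\tau+1$ block diagonals, modified only in boundary rows and columns. We prove that the sizes are \emph{quantized}: each equals $\lambda N$ up to an error $2^{O(d\tau)}$ that is uniform in all matrix entries, with $\lambda$ in a finite set of rationals fixed by the bulk. A nonzero $\lambda$ is possible at no more than $d$ energies, and at none if the bulk is Hermitian. If the Bloch roots have full symmetric monodromy and no two are proportional, the nonzero $\lambda$ are absolute values of slopes of a \emph{Newton polygon}. In that case we compute them for every modification that does not couple the two ends, and reduce all other modifications to a short list. Finally, for fixed entries and fixed energy, the sizes are eventually exactly linear in $N$ on residue classes, apart from blocks no longer than the multiplicity of a flat band.
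\end{abstract}

\section{Introduction}

A finite chain with short-range, translation-invariant couplings is described by a banded block-Toeplitz (BBT) matrix, and its boundary conditions by a change of the entries in the corners. For bosonic, dissipative and many classical systems this matrix need not be diagonalizable. The size of a Jordan block, known in physics as the order of an exceptional point, then controls both polynomial growth in time and the sensitivity of the spectrum to perturbations.

Cobanera, Alase, Ortiz and Viola \cite{caov} gave an exact method for finding the generalized eigenvectors of such a \emph{corner-modified} BBT matrix $C$. Its last stage computes $\Ker(C-\e)^\kappa$ for $\kappa=2,3,\dots$ until the dimension stops growing. When the modification is \emph{symmetrical}, meaning that it is confined to boundary rows and boundary columns, the $\kappa$th round involves matrices whose size does not depend on the number $N$ of sites. The number of rounds, however, is set by the largest Jordan block, and Ref.\,\cite{caov} does not estimate it. The truncated shift shows that it can be $N$. Can it be about $\sqrt N$, or $N/\sqrt2$? Can one make it large in a Hermitian chain by tuning non-Hermitian boundary terms separately for each $N$?

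In this paper we answer these questions for complex matrices with symmetrical corner modifications. The problem divides into three parts.

\smallskip
$\bullet$ {\bf Question I:} {\it Which sizes are possible, and at which energies?}
Every Jordan block has size $\lambda N$ up to an error bounded in terms of the block size $d$ and the bandwidth alone. The \emph{density} $\lambda$ lies in an explicit finite set of rationals determined by the bulk (Theorem \ref{quant}). It vanishes except at $d$ or fewer \emph{critical} energies, also determined by the bulk. The entries may depend on $N$ in any way, and non-invertible couplings and flat bands are allowed. A Hermitian bulk has no critical energies (Corollary \ref{nogo}).

\smallskip
$\bullet$ {\bf Question II:} {\it Does the bulk determine the densities?}
If the two ends are not coupled, a winding number $w$ forces at least $|w|$ blocks of positive density. Suppose also that the Bloch roots have full symmetric monodromy and no two are proportional. Then there are exactly $|w|$ such blocks, and their densities are read off a Newton polygon. Coupling the ends can only delete these densities, largest first, with one explicit exception (Theorem \ref{bulk}).

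\smallskip
$\bullet$ {\bf Question III:} {\it What is the exact dependence on $N$?}
For fixed entries and a fixed energy carrying no flat band, all block sizes are eventually linear in $N$ on residue classes. At a flat band the same holds for the blocks longer than its multiplicity (Theorem \ref{exact}).
\smallskip

Jordan blocks that grow with $N$ are familiar from particular models, including non-Hermitian two-band chains \cite{alvarez} and the bosonic Kitaev chain \cite{flynn}. Kunst and Dwivedi \cite{kunst} related them to a singular transfer matrix. Fu and Wan \cite{fu} named the corresponding parameter values infernal points, and Wang and Yan \cite{wang} derived a criterion for such points under open boundary conditions from non-Bloch band theory. At the other extreme, Gohsrich, Fauman and Kunst \cite{gohsrich} found that the zero-energy Jordan chains of a scalar model with two hoppings depend only on a residue class of $N$. We are not aware of an earlier result that excludes intermediate growth, bounds the sizes uniformly over boundary conditions, or gives the individual densities for a general class of symbols.

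On the mathematical side, our starting point is a determinant formula of the kind introduced by Widom \cite{widom}. Such formulas have been used to find limiting spectra by Delvaux \cite{delvaux} and, for local perturbations and for non-invertible couplings, by Koekenbier and Schulz-Baldes \cite{ks1,ks2}. The energies with $w\neq0$ belong to one of the exceptional sets of Ref.\,\cite{ks2}. We control cancellations in the formula with the Wronskian inequality of Brownawell, Masser, Voloch and Zannier \cite{bm,voloch,zannier}, following the way Fuchs and Heintze \cite{fh} bound the valuation of a fixed non-degenerate linear recurrence. Here the bound must also cover degenerate recurrences and be uniform in the recurrence and in the energy. To pass from multiplicities to Jordan blocks, we adapt to the corners the fact that a generic perturbation of rank $k$ destroys the $k$ largest blocks \cite{hm,md}. The role of $w$ parallels that of the winding number in the splitting of small singular values of Toeplitz matrices \cite{bg}, and the answer to Question III has an arithmetic counterpart for powers of an integer matrix \cite{noferini}.

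After introducing the bulk invariants in Sec.\,\ref{sec:prelim}, we prove the three theorems in Sec.\,\ref{sec:main}. Section \ref{sec:algo} returns to the algorithm of Ref.\,\cite{caov}, and Sec.\,\ref{sec:app} treats Hermitian bulks and several examples. The additional argument needed for Question III at a flat band is in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $d\geq1$ and $p\leq0\leq q$ are integers with $\tau\equiv q-p\geq1$, and
\[ n\equiv d\tau,\qquad M\equiv 2^n . \]
The symbol $\Oh(1)$ denotes a quantity of modulus at most $M^{c}$, and ``$N$ is \emph{large}'' means $N\geq M^{c'}$, where $c$ and $c'$ are absolute constants. In particular, neither depends on a matrix entry or on an energy.

\subsection{Symmetrical corner modifications}

The bulk is specified by its \emph{symbol} $A(z)=\sum_{r=p}^q a_rz^r$, with complex $d\times d$ coefficients. We allow $a_p$ and $a_q$ to be singular or zero, so deeper corners are covered by enlarging the bandwidth $(p,q)$. For $N>2n$, the BBT matrix $A_N$ has blocks $[A_N]_{ii'}=a_{i'-i}$, $1\leq i,i'\leq N$. The same formula with $i,i'\in\mathbb Z$ defines the block-Laurent matrix $\bm A$.

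We label a site $N+b$ near the right end by the integer $b\leq0$. The \emph{boundary rows} are the sites $b=1-q,\dots,-p$, and the \emph{boundary columns} are the sites $b'=1+p,\dots,q$. Let $E$ and $F$ be the $dN\times n$ inclusion matrices of these two sets. The symmetrical corner modifications of Ref.\,\cite{caov} are the matrices $EXF^T$, with $X$ an arbitrary complex $n\times n$ matrix. We write
\[ C=C_N(X)\equiv A_N+EXF^T,\qquad D_N(X)\equiv\det(\e-C_N(X))\in\C[\e]. \]
We call $X$ \emph{separated} if its block $X_{bb'}$ vanishes whenever $b$ and $b'$ lie at opposite ends. Open boundary conditions correspond to $X=0$, and periodic ones to a matrix $X_{\rm per}$ independent of $N$. The transpose $C^T$ is of the same form, with symbol $A(z^{-1})^T$ and with $E$ and $F$ exchanged.

Given an energy $\e_0\in\C$, let $\kappa_1\geq\kappa_2\geq\cdots$ be the sizes of the Jordan blocks of $C$ at $\e_0$, padded with zeros. We write $\ord$ for the order of vanishing at $\e_0$.

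\subsection{Bloch roots and their monodromy}

Regard $\e$ as an indeterminate and factor
\[ P(z,\e)\equiv\det(\e-A(z))=\sum_{j=j_-}^{j_+}P_j(\e)z^j=P_{j_+}z^{j_-}\prod_{i=1}^m(z-z_i),\qquad P_{j_\pm}\neq0 . \]
The polynomial $P_0$ is monic of degree $d$, and all other $P_j$ have lower degree. Thus $j_-\leq0\leq j_+$ and $m=j_+-j_-\leq n$. The \emph{Bloch roots} $z_i$ are algebraic functions of $\e$. None is constant, because $P$ is monic in $\e$. They generate a Galois extension $\FF$ of $\C(\e)$, with Galois (or monodromy) group $\G$.

\begin{defn}
The symbol is \emph{mixing} if no ratio $z_i/z_k$ with $i\neq k$ is constant and $\G$ induces every permutation of the roots.
\end{defn}

For $S\subseteq\{1,\dots,m\}$, put
\[ \theta_S\equiv(-1)^{j_+}P_{j_+}\prod_{i\in S}z_i,\qquad j(S)\equiv j_+-|S|,\qquad\text{so that}\quad \sum_{j(S)=j}\theta_S=(-1)^jP_j . \]
The group $\G$ permutes the $\theta_S$ with a given $j(S)$. Hence each $\theta_S$ has degree at most $M$ over $\C(\e)$.

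\subsection{Newton polygons and critical energies}

The field $\FF$ consists of the meromorphic functions on a compact Riemann surface $\R$ covering the $\e$-sphere, and $\G$ acts transitively on every fibre. Each point of $\R$ defines a valuation $v$, which we normalize to extend the order of vanishing on $\C(\e)$. By the Newton polygon theorem, $j\mapsto\min_{j(S)=j}v(\theta_S)$ is the lower convex hull of the points $(j,v(P_j))$, and its slopes on unit intervals are the numbers $-v(z_i)$. In particular, the $\theta_S$ have no poles over finite energies.

Fix a valuation $v_\infty$ over $\e=\infty$. Its polygon has height $-d$ at $j=0$, while all other points have height at least $1-d$. Hence $j_+$ of the roots have $v_\infty(z_i)\leq-1/n$, and the others have $v_\infty(z_i)\geq1/n$. Let $S_*$ index the former. Then
\begin{equation}\label{infty}
j(S_*)=0,\qquad v_\infty(\theta_{S_*})=-d,\qquad v_\infty(\theta_S)\geq-d+1/n\quad(S\neq S_*).
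\end{equation}

From now on, $v$ is a fixed valuation over $\e_0$. The \emph{flat-band multiplicity} $f\equiv\min_j\ord P_j$ is the algebraic multiplicity of $\e_0$ as an eigenvalue of $A(z)$ over the field $\C(z)$. It is zero exactly when $A-\e_0$ is regular in the sense of Ref.\,\cite{caov}. Define
\[ h(j)\equiv\min_{j(S)=j}v(\theta_S)-f,\qquad \mu(S)\equiv\min_{\sigma\in\G}v(\sigma\theta_S)-f . \]
The function $h$ is convex with minimum $0$. Each $\mu(S)$ is a rational with denominator at most $M$. Moreover $\mu(S)\geq h(j(S))$, with equality if the symbol is mixing.

\begin{defn}
The \emph{admissible values} at $\e_0$ are the numbers $\mu(S)$ that do not exceed $\mu(S_*)$. The energy $\e_0$ is \emph{critical} if $\mu(S_*)>0$. The \emph{winding} $w$ at $\e_0$ is the zero of $h$ nearest to the origin.
\end{defn}

These notions depend only on $P$ and $\e_0$. For $f=0$, one has $w>0$ when $P(z,\e_0)$ contains only positive powers of $z$, and then $z^w$ is the lowest one. The case $w<0$ is the mirror image.

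\begin{lem}\label{critical}
The following properties hold.
\begin{enumerate}
\item[(i)] There are at most $d$ critical energies. At each of them some Bloch root tends to $0$ or $\infty$, so that $P_{j_-}P_{j_+}$ vanishes.
\item[(ii)] If $w\neq0$, then $\e_0$ is critical. The converse holds for mixing symbols.
\item[(iii)] For $r>0$, let $\Lambda_r$ be the unbounded component of the complement of $\bigcup_{|z|=r}{\rm spec}\,A(z)$. No point in the closure of $\Lambda_r$ is critical.
\end{enumerate}
\end{lem}

\begin{proof}
{\it (i)} The sum of the distinct conjugates of $\theta_{S_*}$ is a rational function without finite poles. By Eq.\,\eqref{infty} it is a polynomial of degree $d$, and it vanishes at every critical energy. If $v(z_i)=0$ for all $i$, then $v(\theta_S)=f$ for all $S$, so $\e_0$ is not critical.

{\it (ii)} We have $w\neq0$ if and only if $h(0)>0$. Now use $\mu(S_*)\geq h(0)$, which is an equality for mixing symbols.

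{\it (iii)} On $\Lambda_r$ with the zeros of $P_{j_-}P_{j_+}$ removed, the function $\vartheta=(-1)^{j_+}P_{j_+}\prod_{|z_i|>r}z_i$ is analytic. Near infinity it is the branch $\theta_{S_*}$. It therefore satisfies the minimal equation of $\theta_{S_*}$ everywhere, and the product always has $j_+$ factors. By construction, $|\vartheta|=\max_Sr^{j(S)}|\theta_S|\geq r^j|P_j|/M$ for every $j$. Taking $j$ with $\ord P_j=f$ gives $|\vartheta|\geq{\rm const}\,|\e-\e_0|^f$ near $\e_0$, with a positive constant. At a critical energy, however, every branch of $\theta_{S_*}$ is $o(|\e-\e_0|^f)$.
\end{proof}

For $f=0$, the bulk equation of Ref.\,\cite{caov} has one extended solution for each root with $v(z_i)=0$, and the remaining independent solutions are the \emph{emergent} ones of finite support. By (i), the number of emergent solutions jumps at a critical energy.

\section{Structural characterization of the Jordan blocks}
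\label{sec:main}

\subsection{The characteristic polynomial as an exponential sum}

We first isolate the dependence of $D_N(X)$ on $N$. Comparing with the periodic chain avoids inverting $a_p$ or $a_q$. If $L$ is a square matrix of size $n+m$, we index its last $m$ rows and columns by the roots, and write $L(S)$ for $L$ with the rows and columns in $S$ deleted.

\begin{lem}\label{widomlem}
Suppose that the Bloch roots are distinct. There are square matrices $L_X$ of size $n+m$ over $\FF$, independent of $N$, such that
\begin{equation}\label{widomeq}
D_N(X)=(-1)^{j_+}\sum_S(-1)^{|S|}\det L_X(S)\;\theta_S^N,\qquad N>2n,
\end{equation}
and $\rank(L_{X+Y}-L_X)\leq\rank Y$. Each $\sigma\in\G$ acts on $L_X$ by permuting the last $m$ rows and columns as it permutes the roots, and conjugating by a diagonal matrix.
\end{lem}

\begin{proof}
Let $\omega$ run over the $N$th roots of unity and let $Z={\rm diag}(z_1,\dots,z_m)$. Fourier transformation gives
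\[ D_N(X_{\rm per})=\prod_\omega P(\omega,\e)=(-1)^{j_+}\theta_\emptyset^N\det(1-Z^N), \]
\[ F^T(\e-C_N(X_{\rm per}))^{-1}E=\frac1N\sum_\omega g(\omega),\qquad [g(z)]_{b'b}\equiv z^{b'-b}(\e-A(z))^{-1}. \]
At the simple root $z_i$, the adjugate of $\e-A(z_i)$ has rank one, and so does the residue of $g$. Hence
\[ g(z)=g_0(z)+\sum_{i=1}^m u_iy_i^T\,\frac{z}{z-z_i} \]
for nonzero vectors $u_i,y_i$ and a matrix Laurent polynomial $g_0$. Since $j_-\leq0\leq j_+$, the adjugate formula confines the exponents of $g_0$ to $[(d+1)p,(d+1)q]\subseteq[-2n,2n]$. Its average over $\omega$ is thus its constant coefficient $\Gamma$. The average of $\omega/(\omega-z_i)$ is $(1-z_i^N)^{-1}$.

Let $U$ have columns $u_i$, let $V$ have rows $y_i^T$, and put $X'=X-X_{\rm per}$. Sylvester's identity and the Schur complement formula yield
\begin{align*}
D_N(X)&=D_N(X_{\rm per})\det\big(1-X'\Gamma-X'U(1-Z^N)^{-1}V\big)\\
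&=(-1)^{j_+}\theta_\emptyset^N\det\big(L_X-(0\oplus Z^N)\big),\qquad
L_X\equiv\begin{bmatrix}1-X'\Gamma&X'U\\ V&1\end{bmatrix}.
\end{align*}
Expanding in the $z_i^N$ gives Eq.\,\eqref{widomeq}, and the rank bound is visible in the definition of $L_X$. By uniqueness of partial fractions, $\sigma$ fixes $\Gamma$ and permutes the matrices $u_iy_i^T$. This proves the last claim.
\end{proof}

The derivation of Eq.\,\eqref{widomeq} also works at a complex value of $\e$ where $P_{j_\pm}\neq0$ and the roots are distinct and off the unit circle. This lets us reach all symbols by a limit, a device also used in Refs.\,\cite{widom,ks2}.

\begin{lem}\label{expsum}
For every symbol and every $X$, there are unique $c_{\theta l}\in\FF$ such that
\begin{equation}\label{expeq}
D_N(X)=\sum_\theta\sum_{0\leq l<e_\theta}c_{\theta l}\,N^l\theta^N,\qquad N\geq N_0\equiv2n+M .
\end{equation}
Here $\theta$ runs over the distinct $\theta_S$, and $e_\theta$ is the number of sets $S$ with $\theta_S=\theta$.
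\end{lem}

\begin{proof}
Fix a complex $\e$ with $P_{j_\pm}(\e)\neq0$. Approximate $A$ by symbols $A'$ of bandwidth $(p,q)$ for which $\det(\e-A'(z))$ has $n$ distinct nonzero roots off the unit circle. This is possible because having $n$ distinct nonzero roots is a Zariski-open condition, met by suitable diagonal symbols, and a small rescaling of $z$ moves the roots off the circle. By Eq.\,\eqref{widomeq}, the determinants for $A'$ obey, for $N>2n$, the recurrence with characteristic polynomial $\prod_S(x-\theta'_S)$.

As $A'\to A$, $m$ roots tend to the $z_i$, and each of the others tends to $0$ or $\infty$. If $S$ indexes exactly the diverging roots, comparison of coefficients gives $\theta'_S\to\theta_\emptyset$. Adding a set of roots with finite nonzero limits produces the corresponding $\theta$ in the limit. All remaining $\theta'_S$ tend to $0$. The limiting recurrence therefore has characteristic polynomial $x^{M-2^m}\prod_S(x-\theta_S)$, whose coefficients lie in $\C[\e]$. It holds for all but finitely many $\e$, hence identically. Solving it over $\FF$ gives Eq.\,\eqref{expeq}.
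\end{proof}

The integer $j(S)$ counts how often a term winds around the chain, in the following sense.

\begin{lem}\label{sector}
If $X$ is separated and $\rank Y\leq k$, then every $\theta$ occurring in the expansion \eqref{expeq} of $D_N(X+Y)$ equals some $\theta_S$ with $|j(S)|\leq k$.
\end{lem}

\begin{proof}
Multiply the right-end rows of $X+Y$ by $y$ and its right-end columns by $y^{-1}$. This leaves $X$ unchanged and multiplies each $s\times s$ minor of $Y$ by a power $y^j$ with $|j|\leq s$. Since $D_N(X+Y)$ is linear in the minors of $Y$, it becomes a Laurent polynomial $\sum_{|j|\leq k}y^ju_{j,N}$. By interpolation in $y$, each sequence $u_{j,N}$ has the form \eqref{expeq}.

Now multiply block $(i,i')$ of the whole matrix by $\rho^{i'-i}$, where $\rho\neq0$. This similarity replaces $A(z)$ by $A(\rho z)$, multiplies block $(b,b')$ of $X+Y$ by $\rho^{b'-b}$, and replaces $y$ by $y\rho^{-N}$. Hence $u_{j,N}=\rho^{-jN}\tilde u_{j,N}$, where $\tilde u_{j,N}$ has the form \eqref{expeq} for the symbol $A(\rho z)$. For that symbol, $\theta_S$ becomes $\rho^{j(S)}\theta_S$. By uniqueness, every $\theta$ occurring in $u_{j,N}$ equals $\rho^{j(S)-j}\theta_S$ for some $S$. For $\rho$ outside a finite set, this forces $j(S)=j$.
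\end{proof}

\subsection{A uniform estimate for algebraic multiplicities}

Each term of Eq.\,\eqref{expeq} vanishes at $\e_0$ to order about $Nv(\theta)$. The difficulty is to exclude long cancellations between terms, even when $X$ is chosen for that purpose. We use the following known inequality \cite{bm,voloch,zannier}, and include its short proof. Here $\ord_x$ is the order in a local coordinate at $x\in\R$, and $\mathfrak g$ is the genus of $\R$.

\begin{lem}\label{wronski}
Let $\phi_1,\dots,\phi_s\in\FF$ be linearly independent over $\C$, with sum $\phi$. If the finite set $\Sigma\subset\R$ contains all zeros and poles of the $\phi_a$, then
\[ \sum_{x\in\Sigma}\big(\ord_x\phi-\min_a\ord_x\phi_a\big)\leq\binom s2\big(|\Sigma|+2\mathfrak g-2\big). \]
Every term on the left is non-negative.
\end{lem}

\begin{proof}
The Wronskian of the $\phi_a$, divided by their product, is a nonzero meromorphic differential of weight $\binom s2$. Its orders sum to $\binom s2(2\mathfrak g-2)$, and it has no poles outside $\Sigma$. At $x\in\Sigma$, replace a $\phi_a$ of least order by $\phi$. The Wronskian is unchanged, so the differential has order at least $\ord_x\phi-\min_a\ord_x\phi_a-\binom s2$ there. Sum over $x$.
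\end{proof}

Fix $X$ and $N\geq N_0$. Divide the $\theta_S$ into classes of constant multiples of one another, and sum the terms of Eq.\,\eqref{expeq} within each class. We call $S$ \emph{active} if the sum for its class is nonzero, and set
\[ \mu_X\equiv\min\{\mu(S):S\text{ is active}\}. \]
This number may depend on $N$.

\begin{lem}\label{mult}
If $N$ is large, then $S_*$ is active, so that $\mu_X$ is admissible, and
\[ \ord D_N(X)=(f+\mu_X)N+\Oh(1). \]
\end{lem}

\begin{proof}
For nonzero $\phi\in\FF$, let $H(\phi)$ be its number of poles on $\R$, with multiplicity, divided by $|\G|$. Then $H(\phi\psi^{\pm1})\leq H(\phi)+H(\psi)$. If $\phi$ has degree $e$ over $\C(\e)$, it has $eH(\phi)$ zeros and as many poles on the Riemann surface of $\C(\e,\phi)$. Consequently,
\begin{equation}\label{height}
|v(\phi)|,\ |v_\infty(\phi)|\leq eH(\phi),\qquad\text{and}\qquad H(\phi)\geq1/e\ \text{ if $\phi$ is not constant.}
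\end{equation}

{\it Step 1: the coefficients.} Write the nonzero class sums as $\phi_a=\beta_a\theta_a^N$, $a=1,\dots,s$, where $\theta_a$ represents the class and $s\leq M$. Uniqueness in Eq.\,\eqref{expeq} gives $\sigma c_{\theta l}=c_{\sigma\theta,l}$. Hence $\G$ permutes the $\phi_a$, and $c_{\theta l}\in\C(\e,\theta)$. Each $\beta_a$ is a complex linear combination of the $c_{\theta l}$ in its class. It therefore lies in $\C(\e,\theta_a)$ and has degree at most $M$.

The $c_{\theta l}$ can be computed by Cramer's rule from the first $2^m$ instances of Eq.\,\eqref{expeq}, a confluent Vandermonde system. The entries and right-hand sides have no poles over finite energies, and have valuation at least $-d(N_0+M)$ at every point over infinity. Thus $\beta_a$ is a quotient of two functions with no poles over finite energies and with valuation at least $-Md(N_0+M)$ over infinity. It follows that $H(\beta_a)=\Oh(1)$. Also $H(\theta_a)\leq d$.

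{\it Step 2: the surface.} Let $\Sigma$ consist of the fibre over $\e_0$ and the zeros and poles of all $\beta_a$ and $\theta_a$. By Step 1, $|\Sigma|=|\G|\,\Oh(1)$. The field $\FF$ is the splitting field of $\prod_\theta(x-\theta)$, whose discriminant is a nonzero polynomial in $\e$ of degree at most $dM^2$. So there are at most $dM^2+1$ branch values, and the Riemann--Hurwitz formula gives $2\mathfrak g-2\leq|\G|(dM^2+1)$. The right-hand side in Lemma \ref{wronski} is therefore at most $|\G|\,\Oh(1)$ for any subfamily of the $\phi_a$.

{\it Step 3: independence.} Suppose that the $\phi_a$ are linearly dependent over $\C$. After renumbering, a minimal relation expresses $\phi_1$ as a combination, with nonzero coefficients, of independent functions $\phi_2,\dots,\phi_k$. Apply Lemma \ref{wronski} to this sum. Its left-hand side is at least the number of zeros of $\phi_1/\phi_2$, so $H(\phi_1/\phi_2)=\Oh(1)$. But $\theta_1/\theta_2$ is non-constant of degree at most $M^2$, and Eq.\,\eqref{height} gives
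\[ H(\phi_1/\phi_2)\geq N/M^2-H(\beta_1)-H(\beta_2). \]
This is a contradiction for large $N$.

{\it Step 4: conclusion.} We may now apply Lemma \ref{wronski} to $D_N(X)=\sum_a\phi_a$. Since $\G$ permutes the $\phi_a$, the fibre over $\e_0$ contributes $|\G|\,(\ord D_N(X)-\min_av(\phi_a))$ to the left-hand side. With Eq.\,\eqref{height}, this gives
\[ \ord D_N(X)=\min_av(\phi_a)+\Oh(1)=N\min_av(\theta_a)+\Oh(1). \]
The last minimum is $f+\mu_X$, again because $\G$ permutes the active classes. Finally,
\[ -dN=v_\infty(D_N(X))\geq N\min_av_\infty(\theta_a)-\Oh(1). \]
By Eq.\,\eqref{infty}, this forces $S_*$ to be active when $N$ is large.
\end{proof}

\subsection{Quantization of the block sizes}

Individual blocks can be recovered from the algebraic multiplicities of other corner modifications. Consider the boundary Green's function
\[ G(\e)\equiv F^T(\e-C)^{-1}E . \]
Let $\pi_1\geq\dots\geq\pi_n\geq0$ be the pole orders in its Smith--McMillan form at $\e_0$, and let $\pi_i=0$ for $i>n$. Thus $\pi_1+\dots+\pi_k$ is the largest pole order among the minors of $G$ of size at most $k$, the empty minor included.

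We need one standard result from realization theory \cite{kailath,bgk}. Let $\V$ be the generalized eigenspace of $C$ at $\e_0$. Let $\V_r$ be its intersection with the span of the ranges of all $C^sE$, and $\V_u$ its intersection with the kernels of all $F^TC^s$, $s\geq0$. Then the nonzero $\pi_i$ are the sizes of the Jordan blocks of $C$ on $\V_{\min}\equiv\V_r/(\V_r\cap\V_u)$.

\begin{lem}\label{rankk}
Let $\delta_k\equiv\min\{\ord D_N(X+Y):\rank Y\leq k\}$. Then $\pi_k=\delta_{k-1}-\delta_k$ for $1\leq k\leq n$, and $\pi_i\leq\kappa_i\leq\pi_i+2f$ for all $i$.
\end{lem}

\begin{proof}
We have $D_N(X+Y)=D_N(X)\det(1-YG)$. If $\rank Y\leq k$, the last factor is a complex linear combination of minors of $G$ of size at most $k$. Conversely, each such minor is a linear combination of such factors: take $Y$ supported on at most $k$ entries in distinct rows and columns, and extract the coefficient of their product. Hence $\delta_k=\delta_0-(\pi_1+\dots+\pi_k)$.

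Put $K=C-\e_0$. A vector in $\V_u$ vanishes on the boundary columns, so after extension by zero $C$ acts on it as $\bm A$ does. On the Laurent polynomials $\sum_i\psi_iz^{-i}$, this action is multiplication by $A(z)$. The generalized kernel of $A(z)-\e_0$ over $\C(z)$ has dimension $f$, and $\V_u$ is invariant, so $K^f\V_u=0$. The same argument for $C^T$ gives, by duality, $K^f\V\subseteq\V_r$.

Thus $K^{2f}\V$ is an invariant subspace of $K^f\V_r$, which is a quotient of $\V_{\min}$. Passing to an invariant subspace or a quotient cannot increase the $i$th largest Jordan block. Therefore $\kappa_i-2f\leq\pi_i\leq\kappa_i$.
\end{proof}

\begin{thm}\label{quant}
Let $A$, $X$ and $\e_0$ be arbitrary, and let $N$ be large. The numbers
\[ \mu_k\equiv\min\{\mu_{X+Y}:\rank Y\leq k\},\qquad k=0,\dots,n, \]
are admissible values, and $\mu_n=0$. The \emph{densities} $\lambda_i\equiv\mu_{i-1}-\mu_i$ satisfy $\lambda_1\geq\dots\geq\lambda_n\geq0$ and
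\[ \kappa_i=\lambda_iN+\Oh(1)\quad(i\leq n),\qquad\qquad \kappa_i\leq2f\quad(i>n). \]
In particular, outside a set of at most $d$ critical energies, every Jordan block has size $\Oh(1)$, for all $X$ and all $N$.
\end{thm}

\begin{proof}
By Lemma \ref{mult}, $\mu_k$ is admissible and $\delta_k=(f+\mu_k)N+\Oh(1)$. Lemma \ref{rankk} then gives $\pi_i=\lambda_iN+\Oh(1)$, and the claims about $\kappa_i$. The $\lambda_i$ have denominators at most $M^2$, and the $\pi_i$ are non-increasing and non-negative. For large $N$, the same must therefore be true of the $\lambda_i$.

In $D_N(X_{\rm per})=\prod_\omega P(\omega,\e)$, all but at most $n$ factors have order exactly $f$, and none has order above $d$. Hence $\delta_n\leq fN+nd$, which forces $\mu_n=0$. At a non-critical energy the only admissible value is $0$. If $N$ is not large, then $\kappa_i\leq dN=\Oh(1)$ anyway.
\end{proof}

\subsection{Densities from the Newton polygon}

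If $w=0$ and the symbol is mixing, all densities vanish by Lemma \ref{critical}(ii). Transposition inverts the roots and reverses the sign of $w$, so among the cases $w\neq0$ it suffices to treat $w\geq1$. Let $\gamma_1\leq\gamma_2\leq\cdots$ be the positive numbers among the $v(z_i)$. These are the exponents of the roots that vanish at $\e_0$, as in $z_i\sim(\e-\e_0)^{\gamma}$. Then $h$ is strictly decreasing up to $w$, and
\[ h(w-s)=\gamma_1+\dots+\gamma_s,\qquad 0\leq s\leq w . \]

\begin{thm}\label{bulk}
Let $w\geq1$, and let $N$ be large.
\begin{enumerate}
\item[(i)] If $X$ is separated, then $\lambda_{k+1}+\dots+\lambda_n\geq\gamma_1+\dots+\gamma_{w-k}$ for $0\leq k<w$. In particular, at least $w$ densities are positive.
\item[(ii)] If $X$ is separated and the symbol is mixing, the positive densities are exactly $\gamma_1,\dots,\gamma_w$.
\item[(iii)] If $X$ is arbitrary and the symbol is mixing, then one of two cases holds. Either the positive densities are $\gamma_1,\dots,\gamma_s$ for some $0\leq s\leq w$, or there is a single one, equal to $h(w+1)$ and smaller than $\gamma_1$. Every $s$ is attained by some $X$. The second case requires $w<j_+$ and $0<h(w+1)<\gamma_1$.
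\end{enumerate}
\end{thm}

\begin{proof}
{\it (i)} The sum on the left is $\mu_k$. By Lemma \ref{sector}, $\mu_k=\mu(S)$ for some $S$ with $|j(S)|\leq k$. Hence $\mu_k\geq h(j(S))\geq h(k)$.

{\it (ii)} Now $\mu(S)=h(j(S))$. We use the following observation, valid for $0\leq j_0\leq w$:

\smallskip\noindent
$(*)$\quad {\it If $\mu_0=h(j_0)$, and each $\mu_k$ equals $h(j)$ for some $j\leq j_0+k$, then the positive densities are $\gamma_1,\dots,\gamma_{w-j_0}$.}
\smallskip

\noindent Indeed, the densities are non-increasing and $\mu_n=0$, so $\mu_k<\mu_{k-1}$ whenever $\mu_{k-1}>0$. Since $h$ decreases up to $w$, induction gives $\mu_k=h(j_0+k)$ for $k\leq w-j_0$. By Lemma \ref{sector}, $(*)$ applies to separated $X$ with $j_0=0$.

{\it (iii)} By Lemma \ref{widomlem} and the mixing hypothesis, whether $\det L_X(S)$ vanishes depends only on $j(S)$. Let $J(X)$ be the set of values $j(S)$ for which it does not vanish. We first show that
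\begin{equation}\label{muJ}
0\in J(X),\qquad \mu_X=\min_{j\in J(X)}h(j).
\end{equation}
The first claim holds because $S_*$ is active and, by Eq.\,\eqref{infty}, alone in its class. For the second, suppose that $\theta_S/\theta_{S'}=\prod_iz_i^{e_i}$ is constant, with $S\neq S'$. If $e_i\neq e_k$, applying the transposition $(i\,k)$ gives $(z_i/z_k)^{e_i-e_k}=1$, which is excluded. So $S$ and $S'$ are the empty set and the full set. Their terms are thus the only ones in Eq.\,\eqref{widomeq} that can cancel within a class. If they share a class, convexity gives $h(j_-)=h(j_+)\geq h(0)$, so they do not affect the minimum. This proves Eq.\,\eqref{muJ}.

Next we show that
\begin{equation}\label{gap}
j\in J(X),\quad j+1,\,j+2\notin J(X)\quad\Longrightarrow\quad\max J(X+Y)\leq j+\rank Y\ \text{ for all }Y.
\end{equation}
Choose $S$ with $j(S)=j$, and let $\Omega$ be the Schur complement of $L_X(S)$ in $L_X$. It is indexed by $S$, and its principal minor on $I\subseteq S$ is $\det L_X(S\setminus I)/\det L_X(S)$. The principal minors of sizes one and two vanish, so $\Omega_{ii}=0$ and $\Omega_{ik}\Omega_{ki}=0$. The transposition $(i\,k)\in\G$ preserves $S$ and sends $\Omega_{ik}$ to a nonzero multiple of $\Omega_{ki}$. Hence $\Omega=0$, and $\rank L_X$ equals the size of $L_X(S)$, which is $n+j-j_-$. It follows that $\rank L_{X+Y}\leq n+j-j_-+\rank Y$. Since $L_{X+Y}(S')$ has size $n+j(S')-j_-$, we obtain \eqref{gap}.

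Let $j_0=\max J(X)\geq0$. If $j_0\leq w$, then \eqref{muJ} and \eqref{gap} show that $(*)$ applies. If $w\in J(X)$, all densities vanish. In the remaining case, $J(X)$ omits $w$ but has elements on both sides of it. By \eqref{gap} with $Y=0$, it cannot skip two consecutive integers, so it contains $w-1$ and $w+1$. Thus $\mu_0=\min(\gamma_1,h(w+1))$. This is either zero or the least positive value of $h$. Hence $\mu_1=0$, and $\mu_0$ is the only density that can be positive.

Finally, apply (ii) to $X=0$. For each $s$ it provides a $Y$ with $\mu_Y=h(w-s)$. The densities of $C_N(Y)$ then sum to $\gamma_1+\dots+\gamma_s$, and only one entry of our list has this sum.
\end{proof}

\begin{remark}
Mixing places no restriction on the Newton polygon. Given integers $e_j\geq0$ and $d>1+\max_je_j$, let $A(z)$ be the companion matrix, in the variable $\e$, of
\[ P=\e^d+\sum_{j=j_-}^{j_+}\e^{e_j}(\alpha_j+\beta_j\e)z^j, \]
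where the $\alpha_j,\beta_j$ are algebraically independent over $\mathbb Q$. We may assume $m\geq2$. Over $\mathbb Q(\alpha,\beta,\e)$ the Galois group is the full symmetric group, and $\G$ is normal in it. The discriminant $\Delta$ is irreducible in $\mathbb Q[\alpha,\beta,\e^{\pm1}]$, since the $P_j$ can replace the $\alpha_j$ as variables. It is not a monomial in $\e$, because $\partial_{\beta_j}\Delta=\e\,\partial_{\alpha_j}\Delta$. So it has a simple zero, which contributes a transposition to $\G$, and $\G$ is the full symmetric group. A constant ratio of two roots would then force $m=2$ and $z_1=-z_2$, which is false here.
\end{remark}

\subsection{An exact result for fixed boundary conditions}

When the entries do not vary with $N$, the error terms are eventually periodic. We use the Skolem--Mahler--Lech theorem \cite{lech} in the following form. Let $\zeta$ run over finitely many nonzero complex numbers, no ratio of two distinct ones being a root of unity, and let $Q_\zeta$ be complex polynomials, not all zero. Then $\sum_\zeta Q_\zeta(k)\zeta^k$ vanishes for only finitely many positive integers $k$.

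\begin{thm}\label{exact}
Fix $A$, $X$ and $\e_0$. There are integers $\ell$ and $N_1$, depending on these data, such that for $N\geq N_1$ each $\max(\kappa_i,f)$ is a linear function $\alpha N+\beta$ on each residue class modulo $\ell$. For $f=0$, this describes every Jordan block at $\e_0$.
\end{thm}

\begin{proof}
It suffices to prove the claim for the $\pi_i$. For $f=0$ this follows from Lemma \ref{rankk}, and for $f>0$ from Lemma \ref{flat} after enlarging the bandwidth.

Let $u_N$ be $D_N(X)$ times a fixed minor of $G$. As in the proof of Lemma \ref{rankk}, $u_N$ is a fixed linear combination of polynomials $D_N(X+Y)$, so it has the form \eqref{expeq}. Moreover, each $\delta_k$ is the minimum of finitely many sequences $\ord u_N$. It is therefore enough to show that, on each residue class, $u_N$ is eventually zero or $\ord u_N$ is eventually linear.

Expand the elements of $\FF$ in Puiseux series in $t=\e-\e_0$ at the point defining $v$. Choose $\ell$ so that $\xi^\ell=1$ for every root of unity $\xi$ that is a ratio of leading coefficients of two $\theta_S$. For $N=r+\ell k$, regroup
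\[ u_N=\sum_\eta c_\eta(k)\,\eta^k, \]
where the $\eta$ are distinct powers $\theta_S^\ell$ and the $c_\eta$ are nonzero polynomials over $\FF$. If the sum is empty we are done. Otherwise, let $\nu$ be the least $v(\eta)$, and consider
\[ t^{-\nu k}\sum_{v(\eta)=\nu}c_\eta(k)\,\eta^k . \]
This sequence of series is not identically zero. Its exponents have a common denominator and a common lower bound. The coefficient of each power of $t$ has the form $\sum_\zeta Q_\zeta(k)\zeta^k$, where $\zeta$ runs over the leading coefficients of the $\eta$. By the choice of $\ell$, the Skolem--Mahler--Lech theorem applies to it.

Let $t^\beta$ be the lowest power whose coefficient is not identically zero in $k$. That coefficient is nonzero for all sufficiently large $k$. The terms with $v(\eta)>\nu$ eventually have higher order, so $\ord u_N=\nu k+\beta$.
\end{proof}

\section{Algorithmic consequences}
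\label{sec:algo}

The generalized-eigenvector stage of Ref.\,\cite{caov} stops after examining the power $\kappa=\kappa_1+1$. At a non-critical energy, Theorem \ref{quant} bounds this power by $2^{O(d\tau)}$. For large $N$, every power examined then has a non-empty bulk, as the method requires. So for regular, non-critical energies and symmetrical modifications, both the number of rounds and the size of each boundary matrix are bounded independently of $N$.

The at most $d$ exceptions can be located beforehand, among the zeros of $P_{j_-}P_{j_+}$. If $w\neq0$ and $X$ is separated, Theorem \ref{bulk}(i) shows that the number of rounds grows linearly with $N$. At a regular energy, Lemma \ref{rankk} still gives the exact block sizes from the $n\times n$ matrix $G$. For mixing symbols and separated $X$, their leading terms require only the orders of the $P_j$.

\section{Applications}
\label{sec:app}

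\subsection{Hermitian and scalar bulks}

\begin{coro}\label{nogo}
Suppose that $A(z)$ has real spectrum on some circle $|z|=r$, as it does for a Hermitian bulk. Then every Jordan block of $C_N(X)$ has size $2^{O(d\tau)}$, for all $N$ and all complex $X$. If instead $d=1$ and $A(z)$ contains both positive and negative powers of $z$, every eigenvalue of $C_N(X)$ has algebraic multiplicity $2^{O(\tau)}$.
\end{coro}

\begin{proof}
In the first case $\Lambda_r$ is dense in $\C$. In the second, $P_{j_-}$ and $P_{j_+}$ are nonzero constants, and $f=0$. In both cases there are no critical energies, by Lemma \ref{critical}. Apply Theorem \ref{quant}.
\end{proof}

Thus gain, loss and non-reciprocal couplings placed within a fixed distance of the ends of a Hermitian chain cannot produce exceptional points of unbounded order. This holds even where additional emergent solutions appear. For the Hermitian comb $A=\left[\begin{smallmatrix}z+z^{-1}&1\\1&0\end{smallmatrix}\right]$, the two Bloch roots tend to $0$ and $\infty$ as $\e\to0$, yet the Jordan blocks there remain bounded.

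\subsection{Two mixing symbols}

$\bullet$ {\it Fractional densities.} Let $A(z)$ be the $5\times5$ companion matrix of
\[ P=\e^5+\e^4z^{-1}+\e z+z^2 . \]
At $\e_0=0$, the root exponents are $1,\frac32,\frac32$, and $w=2$. A root in $\C(\e)$ would be a polynomial dividing $\e^4$ with exponent $1$, hence a constant multiple of $\e$, and no such multiple is a root. So the cubic $zP$ is irreducible. Its monodromy around $0$ is a transposition, and the symbol is mixing.

By Theorem \ref{bulk}, the open chain has exactly two unbounded blocks at zero energy, of sizes $\frac32N+\Oh(1)$ and $N+\Oh(1)$. A symmetrical corner modification can retain both densities, only the smaller, or neither. It cannot retain only the larger, and it cannot merge them.

\smallskip
$\bullet$ {\it The exceptional case occurs.} Let $A=\left[\begin{smallmatrix}z^2&1\\z&0\end{smallmatrix}\right]$, so that $P=\e^2-z-\e z^2$. The discriminant $1+4\e^3$ is not a square, and the root exponents at $\e_0=0$ are $2$ and $-1$. The symbol is therefore mixing, with $w=1$, $\gamma_1=2$ and $h(2)=1$. The eigenvalue equations are
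\[ \e\psi_i=\varphi_i+\psi_{i+2},\qquad\e\varphi_i=\psi_{i+1},\qquad i=1,\dots,N . \]
Close them by $\psi_{N+1}=\varphi_1$ and $\psi_{N+2}=-\psi_1$, which is a symmetrical corner modification. Solving backwards, the pair $(\psi_{N+1},\psi_{N+2})$ determines $(\varphi_1,-\psi_1)$ through the matrix $BT^N$, where
\[ T=\begin{bmatrix}\e^{-2}&\e^{-1}\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&\e^{-1}\\-1&0\end{bmatrix}. \]
Since $\tr B=\tr BT=0$, the Cayley--Hamilton theorem gives $\tr BT^N=0$. The open chain is nilpotent, so Sylvester's identity yields
\[ D_N(X)=\e^{2N}\det(1-BT^N)=\e^{2N}+(-1)^N\e^{N-1}. \]
The densities sum to $1=h(2)$, which is the second case of Theorem \ref{bulk}(iii).

\subsection{The role of the hypotheses}

The bound of $d$ critical energies is attained by $A=z+{\rm diag}(1,\dots,d)$, whose open chain has $d$ blocks of size $N$ at distinct energies.

The mixing hypothesis cannot be dropped. The symbol ${\rm diag}(z,z^{-1})$ has $w=0$ at zero energy, but its open chain has two blocks of size $N$. For $A=z^2$, the open chain has densities $\frac12,\frac12$. Setting the entry $(N,1)$ equal to $1$ merges them into one block of size $N$ when $N$ is even. When $N$ is odd, it leaves one zero-energy block, of size $(N-1)/2$. This also shows that the slope in Theorem \ref{exact} can depend on the residue class.

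Quantization fails for the non-symmetrical modifications also allowed in Ref.\,\cite{caov}. Every companion matrix is obtained by changing the last row of the shift, so all block sizes up to $N$ occur. It fails in positive characteristic as well. In characteristic two, the cyclic shift on $N=2^k(2^k+1)$ sites has blocks of size $2^k\approx\sqrt N$.

\section{Summary and Outlook}

For complex BBT matrices of fixed block size and bandwidth with symmetrical corner modifications, each Jordan block is either bounded or a rational fraction of the system size, up to a bounded error. The bulk fixes the few energies at which the second alternative is possible, and a finite list of fractions. For mixing symbols with uncoupled ends, it fixes the fractions themselves. This is a bulk-boundary correspondence for Jordan blocks, in which a winding number counts the long blocks and a Newton polygon gives their lengths.

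Two questions remain open. We do not know whether the error $2^{O(d\tau)}$ can be replaced by a polynomial in $d\tau$. Also, for symbols that are not mixing, we have shown that criticality is necessary for unbounded blocks and that $w\neq0$ is sufficient when the ends are uncoupled. Deciding which critical energies with $w=0$ carry long blocks for some boundary condition is likely to require finer information about the monodromy group.

\appendix
\section{Appendix: Flat-band energies}

At a flat band, Lemma \ref{rankk} determines the block sizes only up to $2f$. Probing a wider boundary layer removes this uncertainty for all blocks longer than $f$.

\begin{lem}\label{flat}
Regard $C$ as a corner-modified matrix of bandwidth $(-2n,2n)$, where $n=d\tau$ refers to the original bandwidth, and define $\pi_i$, $\V_r$ and $\V_u$ accordingly. Then $\max(\kappa_i,f)=\max(\pi_i,f)$ for all $i$.
\end{lem}

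\begin{proof}
Write $P(z,\e_0+t)=\sum_{s=f}^dR_s(z)t^s$. Here $R_f\neq0$, and the exponents of $R_s$ have modulus at most $(d-s)\tau$. Let $\bm T$ be the shift, $(\bm T\psi)_i=\psi_{i+1}$. The Cayley--Hamilton theorem gives $\sum_sR_s(\bm T)(\bm A-\e_0)^s=0$.

Put $K=C-\e_0$ and extend vectors by zero. For any $\varphi$, the sequences $K^s\varphi$ and $(\bm A-\e_0)^s\varphi$ agree at the sites $s\tau<i\leq N-s\tau$. Hence $\sum_sR_s(\bm T)K^s\varphi$ vanishes at the sites $n<i\leq N-n$.

Suppose that $\psi=K^f\varphi$ lies in $\V_u\cap\Ker K$. Then $R_f(\bm T)\psi$ vanishes at those sites. This nontrivial scalar recurrence expresses each $\psi_i$ with $2n<i\leq N-2n$ as a linear combination of earlier entries. Since $\psi$ vanishes on the first and last $2n$ sites, $\psi=0$.

The invariant subspace $K^f\V\cap\V_u$ thus contains no eigenvector, and so it is zero. The same argument for $C^T$ gives, by duality, $\V=\V_r+\Ker K^f$. It follows that $K^f\V=K^f\V_r\cong K^f\V_{\min}$. Comparing Jordan blocks proves the claim.
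\end{proof}

The remaining short blocks can be counted up to $\Oh(1)$, using the original bandwidth. For $s\leq f+1$, the matrix $K^s$ differs from its periodic counterpart by a matrix of rank at most $sn$. Also, the nullity of $(A(\omega)-\e_0)^s$ differs from its generic value at no more than $sn$ points $\omega$. Hence
\[ \dim\Ker K^s=N\dim_{\C(z)}\Ker(A(z)-\e_0)^s+\Oh(1). \]
For each $s\leq f$, the number of blocks of $C$ of size $s$ at $\e_0$ is therefore $N$ times the corresponding number for $A(z)$ over $\C(z)$, up to $\Oh(1)$.

\begin{thebibliography}{99}\small

\bibitem{caov} E. Cobanera, A. Alase, G. Ortiz and L. Viola, Exact solution of corner-modified banded block-Toeplitz eigensystems, arXiv:1612.05567.

\bibitem{alvarez} V. M. Martinez Alvarez, J. E. Barrios Vargas and L. E. F. Foa Torres, Non-Hermitian robust edge states in one dimension: Anomalous localization and eigenspace condensation at exceptional points, Phys. Rev. B {\bf 97}, 121401 (2018).

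\bibitem{flynn} V. P. Flynn, E. Cobanera and L. Viola, Deconstructing effective non-Hermitian dynamics in quadratic bosonic Hamiltonians, arXiv:2003.03405.

\bibitem{kunst} F. K. Kunst and V. Dwivedi, Non-Hermitian systems and topology: A transfer-matrix perspective, arXiv:1812.02186.

\bibitem{fu} Y. Fu and S. Wan, Degeneracy and defectiveness in non-Hermitian systems with open boundary, arXiv:2111.00882.

\bibitem{wang} S.-X. Wang and Z. Yan, General theory for infernal points in non-Hermitian systems, arXiv:2407.10166.

\bibitem{gohsrich} J. T. Gohsrich, J. Fauman and F. K. Kunst, Exceptional points of any order in a generalized Hatano-Nelson model, arXiv:2403.12018.

\bibitem{widom} H. Widom, Asymptotic behavior of block Toeplitz matrices and determinants, Adv. Math. {\bf 13}, 284 (1974).

\bibitem{delvaux} S. Delvaux, Equilibrium problem for the eigenvalues of banded block Toeplitz matrices, arXiv:1101.2644.

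\bibitem{ks1} L. Koekenbier and H. Schulz-Baldes, Local perturbations of block Toeplitz matrices, arXiv:2506.12757.

\bibitem{ks2} L. Koekenbier and H. Schulz-Baldes, Asymptotic spectra of singular block Toeplitz matrices, arXiv:2612.01216.

\bibitem{bm} W. D. Brownawell and D. W. Masser, Vanishing sums in function fields, Math. Proc. Cambridge Philos. Soc. {\bf 100}, 427 (1986).

\bibitem{voloch} J. F. Voloch, Diagonal equations over function fields, Bol. Soc. Brasil. Mat. {\bf 16}, 29 (1985).

\bibitem{zannier} U. Zannier, On composite lacunary polynomials and the proof of a conjecture of Schinzel, Invent. Math. {\bf 174}, 127 (2008).

\bibitem{fh} C. Fuchs and S. Heintze, On the growth of linear recurrences in function fields, arXiv:2006.11074.

\bibitem{hm} L. H\"ormander and A. Melin, A remark on perturbations of compact operators, Math. Scand. {\bf 75}, 255 (1994).

\bibitem{md} J. Moro and F. M. Dopico, Low rank perturbation of Jordan structure, SIAM J. Matrix Anal. Appl. {\bf 25}, 495 (2003).

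\bibitem{bg} A. B\"ottcher and S. M. Grudsky, {\it Spectral Properties of Banded Toeplitz Matrices} (SIAM, 2005).

\bibitem{noferini} V. Noferini, Eventual periodicity of the Smith forms of integer matrix powers, preprint (2025).

\bibitem{kailath} T. Kailath, {\it Linear Systems} (Prentice-Hall, 1980).

\bibitem{bgk} H. Bart, I. Gohberg and M. A. Kaashoek, {\it Minimal Factorization of Matrix and Operator Functions} (Birkh\"auser, 1979).

\bibitem{lech} C. Lech, A note on recurring series, Ark. Mat. {\bf 2}, 417 (1953).

\end{thebibliography}

\end{document}
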